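\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\C}{\mathbb C}
\newcommand{\ov}{\overline}

\begin{document}

\title{Universal bounds for the defocusing cubic fourth order Schr\"odinger equation between two boundary heat baths and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the defocusing cubic fourth order Schr\"odinger equation on an interval, with a positive mass term and zero bending moment at the ends. The two end values obey Langevin equations at arbitrary positive temperatures. There is no damping or noise in the interior. We prove that at positive times the solutions satisfy a bound which does not depend on the initial state. We deduce that there is a unique steady state, and that it is approached exponentially fast in total variation, uniformly over all initial states in $H^1$. It is a Gibbs measure exactly when the temperatures agree. When the white noise is replaced by a square integrable input, a universal bound holds for every defocusing odd power. This gives observability and global exact boundary controllability in $H^2$, in a time independent of the data.
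\end{abstract}

\section{Introduction}

The nonlinear fourth order Schr\"odinger equation
\begin{equation}\label{karp}
iy_t+y_{xxxx}+\alpha y_{xx}+|y|^{2p}y=0
\end{equation}
goes back to the work of Karpman and Shagalov \cite{K,KS} on higher order dispersion. The case $p=1$ is the Kerr nonlinearity. Motivated by \eqref{karp} with $\alpha=\frac12$, Gao \cite{G} proved Carleman estimates, boundary observability and exact controllability for linear stochastic fourth order Schr\"odinger equations with clamped ends. For the deterministic linear theory see \cite{ZZ,WCG}. The constants in \cite{G} depend on the size of the potentials, so these results give no uniform information on large solutions of \eqref{karp}.

Our purpose is to show that the boundary governs the nonlinear equation uniformly in the size of the solution, even in the presence of white noise. We let the two Dirichlet controls evolve by Langevin equations, so that each end is in contact with a heat bath. The friction is linear and acts at two points only. Nevertheless the solutions come down from infinity, and the system forgets its initial state in a time which does not depend on that state.

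For finite anharmonic chains between heat baths, existence, uniqueness and exponential attraction of the steady state were established in the line of work \cite{EPR,RT1}. The problem is harder for a nonlinear field, whose thermal energy is infinite. For a nonlinear wave equation, Rey-Bellet and Thomas \cite{RT2} obtained global solutions and, at equal temperatures, invariance of the Gibbs measure. Wang and Thomas \cite{WT} studied stationary states with an ultraviolet cutoff. For randomly forced Schr\"odinger equations, polynomial mixing is known with white noise and damping on the whole domain \cite{DO,LLS}. Exponential mixing is known with bounded noise and damping on open subsets \cite{CXZZ}, in the dual-Lipschitz distance and with a constant that grows with the initial state. Bounds independent of the initial state, and the resulting uniform mixing, are known for parabolic equations with a dissipative nonlinearity \cite{MW,TW}. We know of no earlier result of that kind for a stochastic PDE which is Hamiltonian in the interior. Nor do we know of an earlier construction of the steady state of a nonlinear Schr\"odinger type PDE between boundary heat baths at different temperatures.

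The following assumptions and notation are used throughout.

(H1) $I=(0,1)$, $p\ge1$ is an integer and $f(y)=|y|^{2p}y$. The constants $\gamma,\alpha,m$ satisfy
$$\gamma>0,\qquad \alpha\le\tfrac12,\qquad m>24\alpha_+,\quad\text{where }\alpha_+=\max(\alpha,0).$$

(H2) Functions are complex valued and $H^s=H^s(I)$. We write $\langle u,v\rangle=\int_Iu\ov v\,dx$ and $\|u\|^2=\langle u,u\rangle$. On $\C^2$ we put $\xi\cdot\eta=\xi_0\eta_0+\xi_1\eta_1$.

(H3) Set $\Lambda y=y_{xxxx}+\alpha y_{xx}+my$, $\Gamma y=(y(0),y(1))$ and
$$Ny=\big((y_{xxx}+\alpha y_x)(0),\,-(y_{xxx}+\alpha y_x)(1)\big).$$
Let $V$ be $H^2$ with the inner product $a$ below, whose norm is equivalent to the usual one by Lemma \ref{coer}. Let $\cH$ be the energy:
$$a(y,\phi)=\langle y_{xx},\phi_{xx}\rangle-\alpha\langle y_x,\phi_x\rangle+m\langle y,\phi\rangle,\qquad
\cH(y)=\frac12\|y\|_V^2+\frac1{2p+2}\int_I|y|^{2p+2}dx.$$
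For $\phi\in D:=\{\phi\in H^4:\Gamma\phi_{xx}=0\}$, integration by parts gives
\begin{equation}\label{green}
a(y,\phi)=\langle y,\Lambda\phi\rangle+\Gamma y\cdot\ov{N\phi}.
\end{equation}
We use \eqref{green} to define $a(y,\phi)$ for $y\in H^1$, $\phi\in D$.

(H4) The temperatures $\theta_0,\theta_1$ are positive. We put $W=(W_0,W_1)$ and $W_j=\sqrt{2\gamma\theta_j}\,(B_j^1+iB_j^2)$, where the $B_j^k$ are four independent standard Brownian motions on $(\Omega,\mathcal F,P)$.

(H5) $C$ and $c$ are positive constants that may depend on $p,\alpha,m,\gamma$ and, when noise is present, on $\theta_0,\theta_1$. Any further dependence is indicated.

\subsection{A universal bound for the stochastic equation and its application}

We first take $p=1$ and consider
\begin{equation}\label{sto}
\begin{cases}
iy_t+\Lambda y+|y|^2y=0&\text{in }I\times(0,\infty),\\
y_{xx}(0,t)=0=y_{xx}(1,t)&\text{in }(0,\infty),\\
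d\,\Gamma y=-\gamma Ny\,dt+dW&\text{in }(0,\infty),\\
y(x,0)=y_0(x)&\text{in }I.
\end{cases}
\end{equation}
By \eqref{green}, the shear force $Ny$ is the gradient of $\cH$ with respect to the end values. Thus the third line is a pair of overdamped Langevin equations. Solutions are understood as in Definition \ref{def}. Let $z$ be the Gaussian process which solves \eqref{sto} without the cubic term and with $z(0)=0$. Both $z$ and $z_x$ are continuous, but $z(t)\notin H^2$ almost surely for each $t>0$ (Proposition \ref{gauss}).

\begin{theorem}\label{T1}
Let $p=1$. Almost surely, for every $y_0\in H^1$, system \eqref{sto} has a unique solution $y\in C([0,\infty);H^1)$. There are a constant $C$ and a random variable $\Xi\ge0$ with $E\exp(\Xi^{1/250})<\infty$ such that, almost surely,
\begin{equation}\label{univ}
\sup_{y_0\in H^1}\cH\big(y(t)-z(t)\big)\le Ct^{-7}+\Xi\qquad\text{for all }0<t\le1.
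\end{equation}
\end{theorem}

Let $P_t(y_0,\cdot)$ be the law of $y(t)$. For $\theta>0$, let $\mu^0_\theta$ be the Gaussian measure on $H^1$ with formal density $\exp(-\|y\|_V^2/2\theta)$. The Gibbs measure is the probability measure
$$\mu_\theta(dy)=Z_\theta^{-1}\exp\Big(-\frac1{4\theta}\int_I|y|^4dx\Big)\mu_\theta^0(dy).$$
The main application of Theorem \ref{T1} is the following.

\begin{theorem}\label{T2}
Let $p=1$ and $\theta_0,\theta_1>0$. System \eqref{sto} has a unique invariant probability measure $\nu$ on $H^1$, and
\begin{equation}\label{mix}
\sup_{y_0\in H^1}\|P_t(y_0,\cdot)-\nu\|_{\rm TV}\le Ce^{-ct}\qquad\text{for all }t\ge0.
\end{equation}
Moreover $\int\exp(\|y\|_{C^1(\ov I)}^{1/250})\,d\nu<\infty$, and $\nu=\mu_\theta$ if and only if $\theta_0=\theta_1=\theta$.
\end{theorem}

\begin{remark}
The bound \eqref{univ} is a nonlinear effect, since it fails for the linear equation by scaling. It also has no analogue for a finite chain with nonnegative potentials and Langevin friction on the end momenta. There the mean energy at time $t$ is at least $e^{-Ct}$ times the initial energy.
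\end{remark}

\begin{remark}
The mechanism is as follows. By the virial identity, a state of energy $R\gg1$ exerts a mean pressure of order $R$ on the ends. Since $y_{xx}$ vanishes there, this pressure is essentially the shear force times the slope. The quartic term limits the slope to $R^{3/7}$. Hence the force is at least $R^{4/7}$, and the friction removes energy at the rate $R^{8/7}$. The main work is to show that the infinite energy noise, acting through the nonlinearity, supplies less than this.
\end{remark}

\subsection{A universal bound for the controlled equation and its applications}

Now let $p\ge1$ be any integer and $h\in L^2_{\rm loc}([0,\infty);\C^2)$. Consider
\begin{equation}\label{det}
iy_t+\Lambda y+f(y)=0,\qquad \Gamma y_{xx}=0,\qquad \Gamma y_t=-\gamma Ny+h,\qquad y(0)=y_0.
\end{equation}

\begin{theorem}\label{T3}
For every $y_0\in H^1$, system \eqref{det} has a unique solution $y\in C([0,\infty);H^1)$. For all $t>0$,
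\begin{equation}\label{univ2}
\cH(y(t))\le C(e^{ct}-1)^{-(3p+4)/p}+C\int_0^t|h|^2ds,
\end{equation}
where $C$ and $c$ do not depend on $y_0$, $h$ or $t$.
\end{theorem}

The first application is an observability inequality whose constant is independent of the size of the solution.

\begin{corollary}\label{C1}
Let $y_0\in H^2$ and let $y$ solve \eqref{det}. For every $T>0$,
$$\cH(y_0)\le CT^{-(3p+4)/p}+C\int_0^T\big(|\Gamma y_t|^2+|Ny|^2\big)dt.$$
If $T$ exceeds a constant independent of $y_0$ and $h$, the first term on the right can be omitted.
\end{corollary}

The second concerns \eqref{karp} itself.

\begin{corollary}\label{C2}
Let $\alpha\le\frac12$ and let $p\ge1$ be an integer. There is $T_*=T_*(\alpha,p)$ with the following property. For all $T\ge T_*$ and $y_0,y_1\in H^2$ there is $u\in H^1(0,T;\C^2)$ such that \eqref{karp}, with $\Gamma y=u$, $\Gamma y_{xx}=0$ and $y(0)=y_0$, has a unique solution in $C([0,T];H^2)$, and $y(T)=y_1$.
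\end{corollary}

For the cubic fourth order equation on the circle with an internal control, large data are controlled in \cite{CC} in a time that depends on their size. For the second order equation on the torus with an internal control, see the recent small-time result \cite{ST}.

\begin{remark}
We do not claim that the exponents above are sharp, or that $T_*$ can be taken arbitrarily small. White noise is treated only for $p=1$. The condition $\Gamma y_{xx}=0$ is essential to the proofs, which do not cover the clamped ends of \cite{G}.
\end{remark}

Section 2 contains the well-posedness results, and Section 3 the energy identity and the virial inequality for the nonlinear equation. Theorem \ref{T1} is proved in Section 4, Theorem \ref{T3} and its corollaries in Section 5, and Theorem \ref{T2} in Section 6.

\section{Well-posedness}

\subsection{The linear equation with finite energy inputs}

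Put
$$Q(v)=4\|v_{xx}\|^2+\frac m2|\Gamma v|^2-\alpha\Big(2\|v_x\|^2+\frac12|\Gamma v_x|^2\Big).$$

\begin{lemma}\label{coer}
We have $a(v,v)\ge c\|v\|_{H^2}^2$ and $Q(v)\ge c\|v\|_{H^2}^2$.
\end{lemma}

\begin{proof}
Let $s=\int_I6x(1-x)v_x\,dx$. Integration by parts gives $|s|^2\le12\|v\|^2$, and Jensen's inequality gives $|v_x(x)-s|^2\le\frac12\|v_{xx}\|^2$. Hence $\|v_x\|^2\le24\|v\|^2+\|v_{xx}\|^2$, and the first claim follows from (H1). Next, $|v_x(x)|\le|v(1)-v(0)|+\|v_{xx}\|$, so $\|v_x\|_{L^\infty}^2\le4|\Gamma v|^2+2\|v_{xx}\|^2$. Therefore $Q(v)\ge\|v_{xx}\|^2+(\frac m2-12\alpha_+)|\Gamma v|^2$.
\end{proof}

For $n\ge1$ put
$$k_n=n\pi,\qquad e_n=\sqrt2\sin(k_nx),\qquad \omega_n=k_n^4-\alpha k_n^2+m,\qquad\varphi_n=\omega_n^{-1/2}e_n.$$
Then $\omega_n-\omega_j\ge c(n^4-j^4)$ for $n>j\ge1$. Let $\varphi_{-1},\varphi_0$ be a real orthonormal basis of the orthogonal complement of $H^2\cap H_0^1$ in $V$. These two functions are smooth, belong to $D$ and are annihilated by $\Lambda$. We put $\omega_{-1}=\omega_0=0$. The family $(\varphi_n)_{n\ge-1}$ is an orthonormal basis of $V$, and its span is dense in $D$ for the $H^4$ norm. By \eqref{green}, the vectors $N\varphi_{-1},N\varphi_0$ are independent. Consequently
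\begin{equation}\label{sep}
y\in H^1,\quad a(y,\varphi_n)=0\ \text{ for all }n\quad\Longrightarrow\quad y=0,
\end{equation}
because $n=-1,0$ give $\Gamma y=0$, and then $n\ge1$ give $\langle y,e_n\rangle=0$.

Let $g\in L^2(0,T;H^1)$ and $\eta\in C([0,T];\C^2)$ with $\eta(0)=0$. Consider
\begin{equation}\label{lin}
v_t=i\Lambda v+g,\qquad\Gamma v_{xx}=0,\qquad d\,\Gamma v=-\gamma Nv\,dt+d\eta,\qquad v(0)=v_0\in H^1.
\end{equation}
If $\eta(t)=\int_0^th\,ds$, we say that \eqref{lin} has the inputs $(g,h)$. Set
$$b(v,\phi)=i\langle v,\phi\rangle+\gamma^{-1}\Gamma v\cdot\ov{\Gamma\phi}.$$

\begin{definition}\label{def}
A function $v\in L^2(0,T;H^1)$ is a weak solution of \eqref{lin} if, for all $\phi\in D$ and almost all $t$,
\begin{equation}\label{weak}
b(v(t)-v_0,\phi)+\int_0^ta(v,\phi)\,ds=i\int_0^t\langle g,\phi\rangle\,ds+\gamma^{-1}\eta(t)\cdot\ov{\Gamma\phi}.
\end{equation}
A solution is a weak solution in $C([0,T];H^1)$. Solutions of \eqref{sto} and \eqref{det} are defined by taking $g=if(y)$, with $\eta=W$ and $\eta=\int_0^th\,ds$ respectively.
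\end{definition}

Define a bounded operator $\mathcal B:H^1\to V$ by $a(\mathcal Bv,\phi)=-b(v,\phi)$ for all $\phi\in V$.

\begin{lemma}\label{uniq}
System \eqref{lin} has at most one weak solution.
\end{lemma}

\begin{proof}
Let $v$ be a weak solution with zero data, and put $Y=\int_0^tv\,ds$, $Y_2=\int_0^tY\,ds$. By \eqref{weak} and \eqref{sep}, $Y=\mathcal Bv\in L^2(0,T;V)$, so $Y_2=\mathcal BY$. Hence $\frac12\frac d{dt}\|Y_2\|_V^2=\re a(\mathcal BY,Y)=-\gamma^{-1}|\Gamma Y|^2\le0$, and $Y_2=0$.
\end{proof}

Let $Av=i\Lambda v$ on $D(A)=\{v\in H^6\cap D:\ i\Gamma\Lambda v=-\gamma Nv\}$. By \eqref{green}, $\re a(Av,v)=-\gamma|Nv|^2$, and $\mathcal B|_V$ is a bounded inverse of $A$. By the Lumer--Phillips theorem, $A$ generates a contraction semigroup $S(t)$ on $V$. Since $b(v,\phi)=b(\ov\phi,\ov v)$, its adjoint is $S(t)^*\phi=\ov{S(t)\ov\phi}$.

With $q(x)=x-\frac12$ and $w_n=\langle v_{xx},e_n\rangle$, define
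\begin{gather*}
Mv=2qv_x+v,\qquad J(v)=\im\int_Iq\,\ov v\,v_x\,dx,\qquad \Sigma(v)=\sum_{j\ge1}\log(2j)|w_j|,\\
K(v)=\sum_{n,j\ge1,\ n\ne j}K_{nj}w_n\ov{w_j},\qquad K_{nj}=\frac{k_nk_j}{i(\omega_n-\omega_j)},\\
\ell(v,\chi)=-\langle v_{xxx}+\alpha v_x,\chi_x\rangle-Nv\cdot\ov{\Gamma\chi}+m\langle v,\chi\rangle .
\end{gather*}
Thus $\ell(v,\chi)=\langle\Lambda v,\chi\rangle$ for $v\in H^4$, $\chi\in H^1$. The matrix $(K_{nj})$ is Hermitian. It is Hilbert--Schmidt, since $|K_{nj}|\le C|n^2-j^2|^{-1}$. So $K$ is real and $|K(v)|\le C\|v\|_V^2$. If $v_{xx}\in H^1_0$, the Cauchy--Schwarz inequality gives, for every $L\ge2$,
\begin{equation}\label{sigma}
\Sigma(v)\le C\|v_{xxx}\|,\qquad \Sigma(v)\le C\log L\,\big(L^{1/2}\|v_{xx}\|+L^{-1/2}\|v_{xxx}\|\big).
\end{equation}

In \cite{G}, multipliers of orders one and three bound boundary traces by interior norms. We need the opposite inequalities. The functional $J$ corresponds to the first multiplier. The second would leave an uncontrolled trace of $v_{xt}$. We replace it by $K$, which is modelled on the bilinear form in Hilbert's inequality \cite{MV}.

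\begin{lemma}\label{ids}
Let $v\in C^1([0,T];V)\cap C([0,T];H^6\cap D)$. Put $g=v_t-i\Lambda v$ and $h=\Gamma v_t+\gamma Nv$. Then
\begin{align}
\frac12\frac d{dt}\|v\|_V^2&=-\gamma|Nv|^2+\re(Nv\cdot\ov h)+\re\ell(v,g),\label{idE}\\
\frac d{dt}J(v)&=-Q(v)+\re(\Gamma Mv\cdot\ov{Nv})+\frac12\im(\Gamma v_t\cdot\ov{\Gamma v})+\im\langle Mv,g\rangle,\label{idJ}\\
\frac d{dt}K(v)&\le-\frac12\|v_{xxx}\|^2+C\big(|Nv|^2+|h|^2+\|v\|_V^2\big)+C\|g\|_{W^{1,1}}\Sigma(v).\label{idK}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{idE} follows from $a(v,v_t)=\langle\Lambda v,v_t\rangle+Nv\cdot\ov{\Gamma v_t}$.

One integration by parts gives
$$\frac d{dt}J(v)=\frac12\im(\Gamma v_t\cdot\ov{\Gamma v})+\im\langle Mv,v_t\rangle.$$
By \eqref{green}, $\im\langle Mv,i\Lambda v\rangle=\re(\Gamma Mv\cdot\ov{Nv})-\re a(Mv,v)$. We have $(Mv)_x=2qv_{xx}+3v_x$, $(Mv)_{xx}=2qv_{xxx}+5v_{xx}$, and $\re\langle2q\chi_x,\chi\rangle=\frac12|\Gamma\chi|^2-\|\chi\|^2$ for $\chi\in H^1$. Hence $\re a(Mv,v)=Q(v)$, which proves \eqref{idJ}.

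For \eqref{idK}, start from $\dot w_n=-[v_te_n']_0^1-k_n^2\langle v_t,e_n\rangle$ and integrate by parts. This gives
$$\dot w_n=i\omega_nw_n+F_n,\qquad F_n=\big[(g+imv-v_t)e_n'\big]_0^1-\langle g_x,e_n'\rangle .$$
Therefore $|F_n|\le Cn(\|g\|_{W^{1,1}}+|\Gamma v|+|\Gamma v_t|)$. Moreover
$$\sum_{n:\,n\ne j}n|K_{nj}|\le C\sum_{n:\,n\ne j}\frac j{|n-j|(n+j)}\le C\log(2j).$$
Since $w_n=O(n^{-3})$, the following series converge absolutely:
$$\frac d{dt}K(v)=\sum_{n\ne j}k_nk_jw_n\ov{w_j}+2\re\sum_{n\ne j}K_{nj}F_n\ov{w_j}.$$
The first equals $\frac12|v_{xxx}(0)|^2-\|v_{xxx}\|^2$. The second is at most $C(\|g\|_{W^{1,1}}+|\Gamma v|+|\Gamma v_t|)\Sigma(v)$ in modulus. The first bound in \eqref{sigma} and Young's inequality now give \eqref{idK}.
\end{proof}

\begin{proposition}\label{linwp}
i) Let $v_0\in V$, $g\in L^2(0,T;H^1)$ and $h\in L^2(0,T;\C^2)$. Then \eqref{lin} with inputs $(g,h)$ has a solution $v\in C([0,T];V)$, with $v_{xx}\in L^2(0,T;H_0^1)$ and $\Gamma v\in H^1(0,T;\C^2)$. With $Nv:=\gamma^{-1}(h-\Gamma v_t)$,
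\begin{equation}\label{linest}
\sup_{[0,T]}\|v\|_V^2+\int_0^T\big(\|v_{xxx}\|^2+|Nv|^2\big)dt\le Ce^{CT}\Big(\|v_0\|_V^2+\int_0^T\big(\|g\|_{H^1}^2+|h|^2\big)dt\Big).
\end{equation}
The functions $\|v\|_V^2$, $J(v)$, $K(v)$ are absolutely continuous in time, and \eqref{idE}--\eqref{idK} hold almost everywhere.

ii) We have $\|S(t)\|_{V\to V}\le Ce^{-ct}$. The semigroup extends to a strongly continuous semigroup on $H^1$, and
\begin{equation}\label{smooth}
\|S(t)v_0\|_V\le Ct^{-1/2}\|v_0\|_{H^1},\qquad0<t\le1.
\end{equation}
\end{proposition}

\begin{proof}
i) First let $v_0\in D(A)$ and $(g,h)\in C_c^\infty((0,T);H^2\times\C^2)$. Define $\chi(t)\in H^6\cap D$ by $a(\chi,\phi)=i\langle g,\phi\rangle+\gamma^{-1}h\cdot\ov{\Gamma\phi}$ for $\phi\in V$. Then $v=\chi+S(t)v_0-\int_0^tS(t-s)\chi_t(s)\,ds$ is a solution with the regularity required in Lemma \ref{ids}. For a small fixed $\varepsilon>0$, the form $\frac12\|v\|_V^2+\varepsilon K(v)$ is equivalent to $\|v\|_V^2$. By \eqref{idE}, \eqref{idK} and \eqref{sigma}, its derivative is at most
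$$-c\big(|Nv|^2+\|v_{xxx}\|^2\big)+C\big(\|v\|_V^2+\|g\|_{H^1}^2+|h|^2\big).$$
Gronwall's inequality gives \eqref{linest}, and general data follow by density. The three derivatives computed in Lemma \ref{ids} are continuous quadratic forms in $(v,Nv,g,h)\in H^3\times\C^2\times H^1\times\C^2$. They therefore converge in $L^1(0,T)$ along the approximation.

ii) Let $v=S(t)v_0$ with $v_0\in D(A)$. By \eqref{idE}, \eqref{idJ} and Lemma \ref{coer}, the derivative of $\frac12\|v\|_V^2+\varepsilon J(v)$ is at most $-c\|v\|_V^2$ for small $\varepsilon$. This gives the exponential decay. Next, using $\Gamma v_t=-\gamma Nv$ and $\Gamma v_{xx}=0$,
\begin{gather*}
\frac1{2\gamma}\frac d{dt}\big(\|v_x\|^2+|\Gamma v|^2\big)=-\re(\Gamma Mv\cdot\ov{Nv})-\frac m\gamma\re\langle v_{xx},iv\rangle,\\
\frac\gamma4\frac d{dt}\|v\|^2=\frac\gamma2\im(Nv\cdot\ov{\Gamma v})=-\frac12\im(\Gamma v_t\cdot\ov{\Gamma v}).
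\end{gather*}
These boundary terms cancel those in \eqref{idJ}. Thus
$$\mathcal E=\frac1{2\gamma}\big(\|v_x\|^2+|\Gamma v|^2\big)+\frac\gamma4\|v\|^2+J(v)$$
satisfies $\dot{\mathcal E}\le-c\|v\|_V^2+C\|v\|^2$. Since $|J(v)|\le\frac1{3\gamma}\|v_x\|^2+\frac{3\gamma}{16}\|v\|^2$, the form $\mathcal E$ is equivalent to $\|v\|_{H^1}^2$. Hence
$$\sup_{[0,1]}\|v\|_{H^1}^2+\int_0^1\|v\|_V^2\,dt\le C\|v_0\|_{H^1}^2.$$
This gives the extension to $H^1$. It also gives \eqref{smooth}, because $\|v(t)\|_V$ is nonincreasing.
\end{proof}

We call the solutions in i) \emph{finite energy solutions}. Let $\cG g$ and $\zeta_h$ denote those with $v_0=0$ and inputs $(g,0)$ and $(0,h)$, respectively. By \eqref{idE},
\begin{equation}\label{flux}
2\gamma\int_0^t|NS(s)\phi|^2ds=\|\phi\|_V^2-\|S(t)\phi\|_V^2,\qquad\phi\in V.
\end{equation}
For $h\in C_c^\infty$ and $\psi\in D(A^*)$, formula \eqref{green} gives $a(\partial_t\zeta_h,\psi)=a(\zeta_h,A^*\psi)+h\cdot\ov{N\psi}$. Hence, by density,
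\begin{equation}\label{dual}
a(\zeta_h(t),\phi)=\int_0^tNS(t-s)\ov\phi\cdot h(s)\,ds,\qquad\phi\in V,\ h\in L^2.
\end{equation}

\subsection{The linear equation with white noise}

We use an artificial damping $\lambda\ge0$ to make the Gaussian part small, a device taken from Crauel and Flandoli \cite{CF}. We shall need precise rates in $\lambda$.

\begin{proposition}\label{gauss}
For each $\lambda\ge0$ there is an adapted centered Gaussian process $z_\lambda$, continuous with values in $C^1(\ov I)$, which solves \eqref{lin} with
$$v_0=0,\qquad g=-\lambda z_\lambda,\qquad\eta=W-\lambda\int_0^t\Gamma z_\lambda\,ds.$$
For $\lambda\ge4$, $j\in\{0,1\}$ and $r\ge0$,
\begin{equation}\label{tail}
P\Big(\sup_{\ov I\times[0,1]}|\partial_x^jz_\lambda|>C\sigma_j\big(\sqrt{\log\lambda}+r\big)\Big)\le Ce^{-r^2},\qquad\sigma_0=\frac{\log\lambda}{\lambda^{1/2}},\quad\sigma_1=\lambda^{-1/4}.
\end{equation}
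The process $z=z_0$ satisfies $z(t)\notin V$ almost surely, for each $t>0$.
\end{proposition}

\begin{proof}
Let $\phi_x^j\in V$ be the real function with $a(v,\phi_x^j)=\partial_x^jv(x)$ for all $v\in V$. Its coordinates are $c_n=\partial_x^j\varphi_n(x)=O((n+2)^{j-2})$. By \eqref{flux} we can define the Wiener integrals
$$Z^j(x,t)=\int_0^te^{-\lambda(t-s)}NS(t-s)\phi_x^j\cdot dW(s).$$

\textbf{Step 1.} We show that $E|Z^j|^2\le C\sigma_j^2$ for $\lambda\ge4$.

Put $\psi(t)=\sum_{n\le L}c_ne^{i\omega_nt}\varphi_n$. Then $\|\phi_x^j-\psi(0)\|_V^2\le CL^{2j-3}$. Since $\Gamma\psi_t=0$, the function $\psi$ solves \eqref{lin} with inputs $(0,\gamma N\psi)$. Applying \eqref{idE} to $d=\psi-S(t)\psi(0)$ gives
\begin{equation}\label{comp}
\|d(t)\|_V^2+\gamma\int_0^t|Nd|^2ds\le\gamma\int_0^t|N\psi|^2ds.
\end{equation}
So $\int_0^t|NS(s)\psi(0)|^2ds\le4\int_0^t|N\psi|^2ds$ for all $t$. Integrate this against $2\lambda e^{-2\lambda t}dt$, and use \eqref{flux} for $\phi_x^j-\psi(0)$. We obtain
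$$E|Z^j|^2\le C\int_0^\infty e^{-2\lambda t}|N\psi|^2dt+CL^{2j-3}.$$
Take $L=\lambda^{1/2}$, and note that $|c_nN\varphi_n|\le C(n+2)^{j-1}$. For $j=0$ we have $|N\psi|\le C\log\lambda$, which suffices. For $j=1$,
$$\int_{\mathbb R}e^{-2\lambda|t|}|N\psi|^2dt\le C\sum_{-1\le k\le n\le L}\frac\lambda{\lambda^2+(\omega_n-\omega_k)^2}.$$
There are $O(\lambda^{1/2})$ pairs with $k=n$ or $n\le\lambda^{1/4}$, and each contributes at most $\lambda^{-1}$. For the other pairs, $\omega_n-\omega_k\ge cn^3(n-k)$. Their sum over $k$ is therefore at most $Cn^{-3}$, and $\sum_{n>\lambda^{1/4}}n^{-3}\le C\lambda^{-1/2}$.

\textbf{Step 2.} We estimate the increments, for any $\lambda\ge0$.

The Sobolev embedding gives $\|\phi_x^j-\phi_{x'}^j\|_V^2\le C|x-x'|$. For $0<\tau\le1$, inequality \eqref{comp} with $L=\tau^{-1/5}$ gives
$$\|S(\tau)\phi_x^j-\phi_x^j\|_V\le C\big(L^{-1/2}+\tau^{1/2}L+\tau L^4\big)\le C\tau^{1/10}.$$
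By the It\^o isometry and \eqref{flux}, with $\phi=\phi_x^j$,
\begin{align*}
E|Z^j(x,t+\tau)-Z^j(x,t)|^2&\le C\|e^{-\lambda\tau}S(\tau)\phi-\phi\|_V^2+C\big(\|\phi\|_V^2-\|S(\tau)\phi\|_V^2\big)\\
&\le C\big((1+\lambda)\tau\big)^{1/10}.
\end{align*}
Hence $Z^j$ has a continuous version. In its canonical metric, $\ov I\times[0,1]$ is covered by $C(1+\lambda)^2\varepsilon^{-40}$ balls of radius $\varepsilon\le1$. For $\lambda\ge4$, Dudley's bound gives $E\sup|Z^j|\le C\sigma_j\sqrt{\log\lambda}$. The Borell--TIS inequality then gives \eqref{tail} for $Z^j$. For both results see \cite[Theorems 1.3.3 and 2.1.1]{AT}.

\textbf{Step 3.} Put $z_\lambda=Z^0$. Since $\phi_x^0=\phi_0^0+\int_0^x\phi_{x'}^1dx'$, we have $\partial_xz_\lambda=Z^1$. Replace $W$ by its piecewise linear interpolation on a dyadic grid. The resulting process satisfies the corresponding identity \eqref{weak}, by \eqref{dual} applied to its product with $e^{\lambda t}$. It is also the conditional expectation of $z_\lambda$ given the grid values of $W$. As the grid is refined, it converges to $z_\lambda(x,t)$ in $L^2(\Omega)$, boundedly in $(x,t)$. So \eqref{weak} passes to the limit.

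The same approximation gives $a(z(t),\varphi_n)=\int_0^tNS(t-s)\varphi_n\cdot dW(s)$. Since $\|\varphi_n\|_{H^1}\to0$, \eqref{smooth} and \eqref{flux} show that the variances of these Gaussian variables are bounded below for large $n$. They therefore tend to zero with probability $0$, and $z(t)\notin V$ almost surely.
\end{proof}

\subsection{The nonlinear equation}

By Lemma \ref{uniq}, systems \eqref{sto} and \eqref{det} are equivalent to
\begin{equation}\label{mild}
y=Y+\cG(if(y)),
\end{equation}
with $Y=S(\cdot)y_0+z$ and $Y=S(\cdot)y_0+\zeta_h$ respectively. Write $\cZ_T=C([0,T];H^1)$.

\begin{proposition}\label{loc}
Let $Y\in\cZ_T$ and $B>0$.

i) Equation \eqref{mild} has a unique maximal continuous $H^1$-valued solution. It is either defined on $[0,T]$ or unbounded in $H^1$. If $\|Y\|_{\cZ_T}\le B$, it exists and is bounded by $B+1$ up to a positive time depending only on $B$ and $T$.

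ii) Suppose that $y$ exists on $[0,T]$ with $\|y\|_{\cZ_T}\le B$. If $\|Y'-Y\|_{\cZ_T}\le c(B,T)$, then the solution $y'$ associated with $Y'$ exists on $[0,T]$, and $\|y'-y\|_{\cZ_T}\le C(B,T)\|Y'-Y\|_{\cZ_T}$.
\end{proposition}

\begin{proof}
The space $H^1$ is an algebra. For $y,y'$ bounded by $B+1$, estimate \eqref{linest} therefore gives
$$\|\cG(if(y))(t)-\cG(if(y'))(t)\|_V^2\le C(B,T)\int_0^t\|y-y'\|_{H^1}^2ds.$$
Thus \eqref{mild} is a locally Lipschitz Volterra equation. Both claims follow from Picard iteration and Gronwall's inequality.
\end{proof}

Let $t_0>0$. By \eqref{smooth} and Lemma \ref{uniq}, on compact intervals of existence starting at $t_0$, the solution $y$ of \eqref{det} is a finite energy solution with inputs $(if(y),h)$. For \eqref{sto}, the same is true of $y-z$, with inputs $(if(y),0)$. If $y_0\in V$, we may take $t_0=0$.

\section{An energy identity and a virial inequality}

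\begin{proposition}\label{nl}
Let $v$ be a finite energy solution with inputs $(if(v)+r,h)$, where $r\in L^2(0,T;H^1)$. Then $\cH(v)$ is absolutely continuous and, almost everywhere,
\begin{align}
\frac d{dt}\cH(v)&=-\gamma|Nv|^2+\re\big(Nv\cdot\ov h+\ell(v,r)+\langle f(v),r\rangle\big),\label{nlE}\\
\frac d{dt}J(v)&\le-c_0\cH(v)+C\big(|Nv|+|h|+\|r\|\big)\|v\|_{W^{1,\infty}},\label{nlJ}
\end{align}
where $c_0>0$ is a constant.
\end{proposition}

\begin{proof}
Every finite energy solution with inputs $(g,h)$ satisfies
$$\frac d{dt}\int_I\frac{|v|^{2p+2}}{2p+2}\,dx=\re\big(i\ell(v,f(v))+\langle g,f(v)\rangle\big).$$
This is clear for regular solutions, and it extends by \eqref{linest}. Take $g=if(v)+r$ and add \eqref{idE}. Since $\ell$ is antilinear in its second argument, the terms containing $\ell(v,f(v))$ cancel. This proves \eqref{nlE}. Next,
$$\im\langle Mv,if(v)\rangle=-\frac{|v(0)|^{2p+2}+|v(1)|^{2p+2}}{2p+2}-\frac p{p+1}\int_I|v|^{2p+2}dx.$$
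Together with \eqref{idJ} and Lemma \ref{coer}, this proves \eqref{nlJ}.
\end{proof}

Put $\kappa=p/(3p+4)<\frac13$. The Gagliardo--Nirenberg inequalities
$$\|v\|_{W^{1,\infty}}\le C\|v\|_V^{\frac{2p+3}{3p+4}}\|v\|_{L^{2p+2}}^{\frac{p+1}{3p+4}},\qquad\|v_x\|\le C\|v\|_V^{1/2}\|v\|^{1/2}$$
show that, if $R\ge1$ and $\cH(v)\le2R$,
\begin{equation}\label{GN}
\|v\|_{W^{1,\infty}}\le CR^{(1-\kappa)/2},\qquad\|v_x\|\le CR^{3/8},\qquad|J(v)|\le CR^{5/8}.
\end{equation}
For $p=1$ we have $\kappa=\frac17$. In this case we also use $\|v\|_{L^\infty}\le C\|v\|_V^{1/7}\|v\|_{L^4}^{6/7}$ and $\|v_x\|_{L^4}\le C\|v\|_V^{4/7}\|v\|_{L^4}^{3/7}$, which give
\begin{equation}\label{GN1}
\|v\|_{L^4}\le CR^{1/4},\qquad\|v\|_{L^\infty}\le CR^{2/7},\qquad\|v_x\|_{L^4}\le CR^{11/28}.
\end{equation}

\section{Proof of Theorem \ref{T1}}

In this section $p=1$ and we work on the time interval $[0,1]$. To a large energy level $R$ we attach the damping $\lambda=R^{0.516}$. Let $\Omega_R$ be the event that
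\begin{equation}\label{good}
|z_\lambda|\le R^{-0.255},\qquad|\partial_xz_\lambda|\le R^{-0.126},\qquad|z|\le R^{1/8}\qquad\text{on }\ov I\times[0,1].
\end{equation}
Here $\sigma_0\le R^{-0.258}\log R$ and $\sigma_1=R^{-0.129}$. By \eqref{tail} and the Gaussian tail of $\sup|z|$,
\begin{equation}\label{prob}
P(\Omega\setminus\Omega_R)\le C\exp(-R^{0.005}).
\end{equation}
Let $y$ be the maximal solution from an arbitrary $y_0\in H^1$, and put $\Theta(t)=\cH(y(t)-z(t))$.

\begin{lemma}\label{half}
There are constants $R_0$ and $C_1$ such that the following holds on $\Omega_R$, for every $R\ge R_0$. Suppose that $y$ exists at some $t_0\in(0,1)$ and that $\Theta(t_0)\le R$. Then $y$ exists on $[0,1]$, and
$$\Theta(t)\le R/2\qquad\text{whenever }t_0+C_1R^{-1/7}\le t\le1.$$
\end{lemma}

\begin{proof}
\textbf{Step 1.} We replace $z$ by $z_\lambda$.

The function $z-z_\lambda$ has zero initial value and inputs $(\lambda z_\lambda,\lambda\Gamma z_\lambda)$. By Lemma \ref{uniq}, \eqref{linest} and \eqref{good}, it is a finite energy solution, with $\|z-z_\lambda\|_V\le CR^{0.39}$ and $\|z-z_\lambda\|_{L^4}\le2R^{1/8}$. Put $v=y-z_\lambda$. Whenever one of $\cH(v)$, $\Theta$ is at most $2R$,
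\begin{equation}\label{switch}
|\cH(v)-\Theta|\le CR^{0.89}.
\end{equation}
For $t\ge t_0$, the function $v$ is a finite energy solution with inputs $(g,h)$, where
$$g=if(v)+r,\qquad r=i\big(f(v+z_\lambda)-f(v)\big)+\lambda z_\lambda,\qquad h=\lambda\Gamma z_\lambda.$$
We work on the largest interval starting at $t_0$ on which $y$ exists and $\cH(v)\le2R$.

\textbf{Step 2.} We estimate the inputs.

Since $|z_\lambda|\le1$,
$$|r|\le C(\lambda+|v|^2)|z_\lambda|,\qquad|r_x|\le C(\lambda+|v|^2)|\partial_xz_\lambda|+C(1+|v|)|v_x||z_\lambda|.$$
By \eqref{GN}, \eqref{GN1} and \eqref{good},
\begin{align*}
|h|+\|r\|_{L^\infty}&\le CR^{4/7-0.255}\le CR^{0.32},\\
\|r_x\|&\le C\big(R^{0.516-0.126}+R^{9/14-0.255}\big)\le CR^{0.39},\\
|\langle f(v),r\rangle|&\le\|v\|_{L^4}^3\|r\|_{L^\infty}\le CR^{1.07},\\
\|g\|_{W^{1,1}}&\le C\|v\|_{L^4}^2\|v\|_{H^1}+CR^{0.39}\le CR^{7/8}.
\end{align*}
Write $X=\|v_{xxx}\|$. By \eqref{sigma} with $L=R^{1/4}$,
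$$\|g\|_{W^{1,1}}\Sigma(v)\le C\log R\,\big(R^{3/2}+R^{3/4}X\big).$$
Insert these bounds into \eqref{nlE}, \eqref{nlJ} and \eqref{idK}. Young's inequality gives
\begin{align*}
\frac d{dt}\cH(v)&\le-\frac\gamma2|Nv|^2+CR^{0.39}X+CR^{1.07},\\
\frac d{dt}J(v)&\le-c_0\cH(v)+CR^{3/7}|Nv|+CR^{0.75},\\
\frac d{dt}K(v)&\le-\frac14X^2+C|Nv|^2+CR^{3/2}\log^2R.
\end{align*}

\textbf{Step 3.} We combine the three inequalities.

For $\delta\in(0,1)$ put
$$\cL=\cH(v)+\delta R^{1/7}J(v)+R^{-0.36}K(v).$$
By \eqref{GN}, $|\cL-\cH(v)|\le CR^{0.77}$. For large $R$ we have
\begin{gather*}
CR^{0.39}X-\tfrac14R^{-0.36}X^2\le CR^{1.14},\\
-\big(\tfrac\gamma2-CR^{-0.36}\big)|Nv|^2+C\delta R^{4/7}|Nv|\le C\delta^2R^{8/7}.
\end{gather*}
Therefore, with $C$ independent of $\delta$ and $R$,
$$\dot\cL\le-c_0\delta R^{1/7}\cL+C\delta^2R^{8/7}+CR^{1.14}\log^2R.$$
Now $1.14<8/7$. Choosing first $\delta$ small and then $R_0$ large, we obtain
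$$\dot\cL\le-c_0\delta R^{1/7}\big(\cL-R/8\big).$$
By \eqref{switch}, $\cL(t_0)\le9R/8$ for large $R$. Hence
$$\cL(t)\le R/8+R\exp\big(-c_0\delta R^{1/7}(t-t_0)\big).$$
In particular $\cH(v)\le3R/2$. By continuity and Proposition \ref{loc}, the interval under consideration is all of $[t_0,1]$. Take $C_1=(\log8)/(c_0\delta)$. For $t\ge t_0+C_1R^{-1/7}$ we get $\cL\le R/4$, and \eqref{switch} gives $\Theta\le R/2$.
\end{proof}

We now finish the proof of the theorem. Let $\Xi$ be the least power of $2$ such that $\Xi\ge R_0$ and $\Omega_R$ holds for every power of two $R\ge\Xi$. By \eqref{prob}, $\Xi$ is almost surely finite and $E\exp(\Xi^{1/250})<\infty$. It depends only on $W$.

For every $y_0$ and every sufficiently small $t_0>0$, $\Theta(t_0)$ is finite. So $\Theta(t_0)\le2^n$ for some $2^n\ge\Xi$. Apply Lemma \ref{half} at the successive levels $2^n,2^{n-1},\dots$. It follows that $y$ exists on $[0,1]$ and that, for every power of two $R\ge\Xi$,
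$$\Theta(t)\le R\qquad\text{whenever}\quad t_0+C_1\sum_{j\ge1}(2^jR)^{-1/7}\le t\le1.$$
This condition does not involve $n$. Letting $t_0\to0$, we find that $\Theta(t)\le R$ as soon as $R\ge\Xi$ and $R>Ct^{-7}$. This proves \eqref{univ}. Restarting at integer times gives global existence. Uniqueness was proved in Proposition \ref{loc}. \qed

\section{Proof of Theorem \ref{T3}, Corollary \ref{C1} and Corollary \ref{C2}}

\subsection{Proof of Theorem \ref{T3}}

By Section 2.3 it suffices to treat $y_0\in V$, since otherwise we can start at $t_0>0$ and let $t_0\to0$. Write $\cH=\cH(y(t))$. By \eqref{nlE} with $r=0$,
$$\dot\cH\le-\frac\gamma2|Ny|^2+\frac1{2\gamma}|h|^2,$$
so the solution is global. We have
$$(1+\cH)^\kappa\big(|J(y)|+\|y\|_{W^{1,\infty}}^2\big)\le C\cH,$$
by \eqref{GN} if $\cH\ge1$ and by the Sobolev embedding if $\cH\le1$. Put $\cL=\cH+\delta(1+\cH)^\kappa J(y)$. For small $\delta$ we have $\frac12\cH\le\cL\le2\cH$, and the coefficient of $\dot\cH$ in
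$$\dot\cL=\big(1+\delta\kappa(1+\cH)^{\kappa-1}J\big)\dot\cH+\delta(1+\cH)^\kappa\dot J$$
lies in $[\frac12,\frac32]$. With $G=(1+\cH)^\kappa\cH$, inequality \eqref{nlJ} gives
$$\dot\cL\le-\frac\gamma4|Ny|^2+C|h|^2-c_0\delta G+C\delta(|Ny|+|h|)G^{1/2}.$$
Fixing $\delta$ small, we obtain $\dot\cL\le-c(\cL+\cL^{1+\kappa})+C_2|h|^2$.

The function $F=\cL-C_2\int_0^t|h|^2ds$ is nonincreasing. As long as it is positive, $\dot F\le-c(F+F^{1+\kappa})$. Hence $F(t)\le(e^{c\kappa t}-1)^{-1/\kappa}$, which proves \eqref{univ2}. We also obtain
\begin{equation}\label{expdec}
\cH(y(t))\le Ce^{-ct}\cH(y_0)+C\int_0^t|h|^2ds.
\end{equation}

\subsection{Proof of Corollary \ref{C1}}

Since $h=\Gamma y_t+\gamma Ny$, identity \eqref{nlE} reads $\dot\cH=\re(Ny\cdot\ov{\Gamma y_t})$. Thus
$$\cH(y_0)\le\cH(y(T))+\int_0^T|Ny||\Gamma y_t|\,dt.$$
The first claim follows from \eqref{univ2}. The second follows from \eqref{expdec} as soon as $Ce^{-cT}\le\frac12$.

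\subsection{Proof of Corollary \ref{C2}}

Fix $T_1$ with $\|S(T_1)\|_{V\to V}\le\frac12$, and put $\cZ=\cZ_{T_1}$. The next lemma allows a rough perturbation $Z$, which will be needed in Section 6.

\begin{lemma}\label{steer}
For all sufficiently small $\rho>0$ the following holds. If $\|y_0\|_{H^1}\le\rho$ and $\|Z\|_\cZ\le\rho$, there is $h=h(y_0,Z)\in L^2(0,T_1;\C^2)$ such that the solution of \eqref{mild} with $Y=S(\cdot)y_0+Z+\zeta_h$ exists on $[0,T_1]$ and satisfies $y(T_1)=Z(T_1)$. Moreover
$$\|h(y_0,Z)\|_{L^2}\le C\rho,\qquad\|h(y_0,Z)-h(y_0,Z')\|_{L^2}\le C\rho^2\|Z-Z'\|_\cZ.$$
\end{lemma}

\begin{proof}
Consider the operator $h\mapsto\zeta_h(T_1)$ from $L^2$ to $V$. By \eqref{dual} and \eqref{flux}, its adjoint sends $\phi$ to an element of squared norm at least $\frac3{8\gamma}\|\phi\|_V^2$. So it has a bounded right inverse $\mathcal R$. Consider the system
$$y=S(\cdot)y_0+Z+\zeta_h+\cG(if(y)),\qquad h=-\mathcal R\big(S(T_1)y_0+\cG(if(y))(T_1)\big).$$
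The argument of $\mathcal R$ lies in $V$, by Proposition \ref{linwp}. Substituting $h$ gives a fixed point problem for $y$. On a ball of radius $C\rho$ in $\cZ$, the map $y\mapsto\cG(if(y))\in C([0,T_1];V)$ has Lipschitz constant $O(\rho^2)$. The contraction principle gives a solution in such a ball, with $\|y-y'\|_\cZ\le2\|Z-Z'\|_\cZ$. All the claims follow.
\end{proof}

In Corollary \ref{C2}, a solution means a function $y\in C([0,T];H^2)$ with $y(0)=y_0$, $\Gamma y=u$ and
$$i\frac d{dt}\langle y,\phi\rangle+\langle y_{xx},\phi_{xx}\rangle-\alpha\langle y_x,\phi_x\rangle+\langle f(y),\phi\rangle=0,\qquad\phi\in H^2\cap H_0^1.$$
The difference $d$ of two solutions has $\Gamma d=0$. Expanding it in the $e_n$ gives $\|d(t)\|\le C'\int_0^t\|d\|\,ds$, where $C'$ depends on the two solutions. So solutions are unique.

Take $m=13$ and $\gamma=1$ in \eqref{det}, and fix $\rho$ as in Lemma \ref{steer}. By Theorem \ref{T3}, the input $h=0$ brings every $y_0\in V$ into the ball $\|y\|_{H^1}\le\rho$ at a time $T_2$ independent of $y_0$. Lemma \ref{steer} with $Z=0$ then brings it to $0$ at time $T_2+T_1$. This trajectory has finite energy, so its trace is in $H^1$ in time. After multiplication by $e^{-imt}$, it solves \eqref{karp} in the above sense.

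Do the same from $\ov{y_1}$, and apply the symmetry $y(t)\mapsto\ov{y(T-t)}$. Joining the two trajectories by the zero solution proves the corollary, with $T_*=2(T_1+T_2)$ and $u=\Gamma y$.

\section{Proof of Theorem \ref{T2}}

By uniqueness, continuous dependence on $y_0$ and independence of the increments of $W$, the family $P_t$ is a Markov semigroup on $H^1$. We normalize $\|\nu-\nu'\|_{\rm TV}=\sup_B|\nu(B)-\nu'(B)|$. Let $\mathfrak g$ be the law of $z$ on $\cZ=\cZ_{T_1}$.

\subsection{Uniform mixing}

As in Shirikyan \cite{S}, we use a control to transform the noise. The control of Lemma \ref{steer} is not adapted, so Girsanov's theorem does not apply. We use instead an entropy version of Ramer's change of variables \cite{R}; see also \cite{UZ}. Let $\mathcal K$ be $L^2(0,T_1;\C^2)$, regarded as a real Hilbert space with $|h|_{\mathcal K}^2=\sum_j\|h_j\|_{L^2}^2/(2\gamma\theta_j)$.

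\begin{lemma}\label{ent}
Let $U:\cZ\to\mathcal K$ satisfy $|U|_{\mathcal K}\le1$ and have Lipschitz constant $\varepsilon$, where $\varepsilon^2E\|z\|_\cZ^2\le\frac14$. Let $\mathfrak g'$ be the law of $z+\zeta_{U(z)}$. Then, for every Borel set $O\subset\cZ$ with $\mathfrak g'(O)>0$,
$$\mathfrak g(O)\ge\exp\big(-2/\mathfrak g'(O)\big).$$
\end{lemma}

\begin{proof}
Let $(h^k)$ be an orthonormal basis of $\mathcal K$. Let $\xi_k$ be the corresponding coordinates of the white noise, which are independent standard Gaussians. By \eqref{dual},
$$z^n:=\sum_{k\le n}\xi_k\zeta_{h^k}=E(z\mid\xi_1,\dots,\xi_n).$$
So $E\|z^n\|_\cZ^2\le E\|z\|_\cZ^2$, and $z-z^n$ is independent of $\xi=(\xi_1,\dots,\xi_n)$.

Fix the value of $z-z^n$, and let $u(\xi)\in\mathbb R^n$ consist of the first $n$ coordinates of $U(z)$. The map $u$ is Lipschitz, and almost everywhere
$$|Du(\xi)\xi'|\le\varepsilon\Big\|\sum_{k\le n}\xi_k'\zeta_{h^k}\Big\|_\cZ\qquad\text{for all }\xi'\in\mathbb R^n.$$
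Averaging the square over a standard Gaussian $\xi'$ gives $\|Du\|_{\rm HS}\le\frac12$. Thus $\xi\mapsto\xi+u(\xi)$ is a bi-Lipschitz bijection. By change of variables and Gaussian integration by parts, the relative entropy of the law of $\xi+u(\xi)$ with respect to that of $\xi$ equals
\begin{align*}
E\big(\xi\cdot u+\tfrac12|u|^2-\log\det(1+Du)\big)&=E\big(\tfrac12|u|^2+\operatorname{tr}Du-\log\det(1+Du)\big)\\
&\le\tfrac12+E\sum_{k\ge2}\tfrac1k\|Du\|_{\rm HS}^k\le1.
\end{align*}
Let $U_n$ be the projection of $U$ on the span of $h^1,\dots,h^n$. Integrating over $z-z^n$, we see that the law of $z+\zeta_{U_n(z)}$ has entropy at most $1$ relative to $\mathfrak g$. These laws converge weakly to $\mathfrak g'$. By lower semicontinuity, ${\rm Ent}(\mathfrak g'|\mathfrak g)\le1$. Restricting both measures to the partition $\{O,\cZ\setminus O\}$ gives $\mathfrak g'(O)\log(1/\mathfrak g(O))\le1+\log2<2$.
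\end{proof}

\textbf{Step 1.} We show that the transition laws from small initial states overlap.

Let $\Pi$ be the radial retraction of $\cZ$ onto its closed ball of radius $\rho$. It is $2$-Lipschitz. Fix $\rho$ so small that Lemma \ref{steer} applies and that $U(Z)=h(y_0,\Pi Z)$ satisfies the hypotheses of Lemma \ref{ent} whenever $\|y_0\|_{H^1}\le\rho$. A centered Gaussian measure on a separable Banach space charges every ball around $0$. Hence $p_0:=P(\|z\|_\cZ\le\rho)>0$.

For a Borel set $B\subset H^1$ put $\nu_0(B)=P(\|z\|_\cZ\le\rho,\ z(T_1)\in B)$. Let $O$ be the set of $Z\in\cZ$ for which the solution of \eqref{mild} with $Y=S(\cdot)y_0+Z$ exists on $[0,T_1]$ and satisfies $y(T_1)\in B$. This set is Borel by Proposition \ref{loc}, and $\mathfrak g(O)=P_{T_1}(y_0,B)$. Lemma \ref{steer} gives $\mathfrak g'(O)\ge\nu_0(B)$. By Lemma \ref{ent},
$$\nu_0(B)\ge p_0/2\quad\Longrightarrow\quad P_{T_1}(y_0,B)\ge\delta_0:=e^{-4/p_0}\quad\text{for all }\|y_0\|_{H^1}\le\rho.$$
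For any $B$, the hypothesis holds either for $B$ or for its complement. Therefore
\begin{equation}\label{overlap}
\|P_{T_1}(y_0,\cdot)-P_{T_1}(y_0',\cdot)\|_{\rm TV}\le1-\delta_0\qquad\text{if }\|y_0\|_{H^1},\|y_0'\|_{H^1}\le\rho.
\end{equation}

\textbf{Step 2.} We show that this ball is reached from everywhere with uniformly positive probability.

By Theorem \ref{T1} there is $B_1$ such that $P(\|y(1)\|_{H^1}\le B_1)\ge\frac12$ for every $y_0\in H^1$. Consider the solutions of \eqref{det} with $h=0$ and $\|y_0\|_{H^1}\le B_1$. By Proposition \ref{loc} i) and Theorem \ref{T3}, they are uniformly bounded in $H^1$, and their norms are at most $\rho/2$ at a common time $T_3$. By Proposition \ref{loc} ii) there is $\rho'>0$ such that the solutions of \eqref{sto} with the same data satisfy $\|y(T_3)\|_{H^1}\le\rho$ on the event $\|z\|_{\cZ_{T_3}}\le\rho'$. This event has positive probability. By the Markov property,
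\begin{equation}\label{reach}
p_1:=\inf_{y_0\in H^1}P_{1+T_3}\big(y_0,\{\|y\|_{H^1}\le\rho\}\big)>0.
\end{equation}

\textbf{Step 3.} Put $T=1+T_3+T_1$. By \eqref{overlap} and \eqref{reach},
$$\sup_{y_0,y_0'\in H^1}\|P_T(y_0,\cdot)-P_T(y_0',\cdot)\|_{\rm TV}\le1-p_1^2\delta_0.$$
Thus $P_T$ is a strict contraction on the probability measures on $H^1$, which form a complete space in total variation. Let $\nu$ be its unique fixed point. Each $\nu P_t$ is also a fixed point, so $\nu$ is the unique invariant measure of the semigroup, and \eqref{mix} follows. The moment bound follows from $\nu=\nu P_1$ and
$$\|y(1)\|_{C^1(\ov I)}\le\|z(1)\|_{C^1(\ov I)}+C(1+\Xi)^{1/2}.$$

\subsection{The Gibbs measure}

\textbf{Step 1.} Let $\theta_0=\theta_1=\theta$. We construct finite dimensional systems that preserve their Gibbs measures.

Let $V_L$ be the span of $\varphi_{-1},\dots,\varphi_L$, regarded as a Euclidean space with inner product $\re a$. Define $\mathsf B$ on $V_L$ by $a(\mathsf By,\phi)=b(y,\phi)$ for $\phi\in V_L$. It is invertible, since $\im b(y,y)=\|y\|^2$. Also $\mathsf B+\mathsf B^*=2\gamma^{-1}\Gamma^*\Gamma$. Put $\mathsf M=\mathsf B^{-1}$. Imposing \eqref{weak} for $\phi\in V_L$, with $g=if(y^L)$ and $\eta=W$, gives
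$$dy^L=-\mathsf M\nabla\cH(y^L)\,dt+\gamma^{-1}\mathsf M\Gamma^*dW.$$
The noise has covariance $2\theta\gamma^{-1}\mathsf M\Gamma^*\Gamma\mathsf M^*=\theta(\mathsf M+\mathsf M^*)$. Hence the generator is
$$F\mapsto\theta e^{\cH/\theta}\operatorname{div}\big(e^{-\cH/\theta}\mathsf M^*\nabla F\big).$$
Its value on $\cH$ is at most $C(L)(1+\cH)$, so solutions are global and the martingale problem is well posed. The probability measure $\mu^L$ proportional to $e^{-\cH/\theta}dy$ is infinitesimally invariant. It is therefore invariant \cite[Theorem 4.9.17]{EK}. Let $y^L$ be the stationary solution.

\textbf{Step 2.} We pass to the limit.

The measure $\mu_\theta^0$ is the law of $\sqrt\theta\sum_n(\xi_n^1+i\xi_n^2)\varphi_n$, with independent standard Gaussians $\xi_n^k$. This series converges in $H^{5/4}$, since $\|\varphi_n\|_{H^{5/4}}=O(n^{-3/4})$. It follows that $\mu^L\to\mu_\theta$ weakly on $H^1$, and that $\sup_L\int\|y\|_{H^{5/4}}^8d\mu^L<\infty$.

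Fix $T>0$ and put $\beta_n^L=b(y^L,\varphi_n)$. For fixed $n$ and $L\ge n$, the equation shows that $\beta_n^L-\gamma^{-1}W\cdot\Gamma\varphi_n$ is bounded in $L^2(\Omega;H^1(0,T))$. So $\beta_n^L$ is tight in $C([0,T])$. The functionals $b(\cdot,\varphi_n)$ separate the points of $H^1$, and $H^{5/4}$ is compactly embedded in $H^1$. Hence, for each $\varepsilon>0$,
$$\|y\|_{H^1}\le\varepsilon\|y\|_{H^{5/4}}+C(\varepsilon)\sum_{n\le n(\varepsilon)}|b(y,\varphi_n)|.$$
Thus $y^L$ is tight in $L^8(0,T;H^1)$.

Let $(W,y_0,y_T,(\beta_n),y)$ be a limit in law of a subsequence of
$$\big(W,\,y^L(0),\,y^L(T),\,(\beta_n^L),\,y^L\big).$$
Then $y_0$ is independent of $W$, and both $y_0$ and $y_T$ have law $\mu_\theta$. Also $\beta_n=b(y,\varphi_n)$ almost everywhere, and $\beta_n(T)=b(y_T,\varphi_n)$. Identity \eqref{weak} passes to the limit for $\phi=\varphi_n$, and so holds for all $\phi\in D$. Therefore $y$ is a weak solution, with $g=if(y)\in L^2(0,T;H^1)$. By Lemma \ref{uniq} it satisfies \eqref{mild}. So it is continuous in $H^1$ and is the solution of \eqref{sto}. By continuity of the $\beta_n$, we have $y(T)=y_T$. Hence $\mu_\theta P_T=\mu_\theta$, and $\nu=\mu_\theta$.

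\textbf{Step 3.} Conversely, let $\theta_0,\theta_1>0$ be arbitrary, and suppose that $\nu=\mu_\theta$.

For $\phi\in D$, apply It\^o's formula to $|b(y,\phi)|^2$ along the stationary solution. By \eqref{weak} and the moment bound for $\nu$,
$$\re\int\ov{b(y,\phi)}\,\big(a(y,\phi)+\langle f(y),\phi\rangle\big)\,\nu(dy)=\frac2\gamma\big(\theta_0|\phi(0)|^2+\theta_1|\phi(1)|^2\big).$$
By Step 2, $\mu_\theta$ is also invariant for the temperatures $(\theta,\theta)$. So the same identity holds with $\theta_0$ and $\theta_1$ replaced by $\theta$. Taking $\phi=1-x$ and $\phi=x$ gives $\theta_0=\theta_1=\theta$. This completes the proof of Theorem \ref{T2}. \qed

\end{document}
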